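\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}_+}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\dC}{\mathrm{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Regularity in a network growth model]{Regularity of the value function in a network growth model with invertible consumption matrix: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

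\begin{document}

\begin{abstract}
We revisit the main theorem of Calvia, Gozzi, Leocata, Papayiannis, Xepapadeas and Yannacopoulos on state-constrained AK growth on networks. It states that the value function is a $\dC^1$ classical solution of the Hamilton--Jacobi--Bellman equation in the open positive orthant. We give a short proof under their hypotheses and two conditions on which their argument also relies: the consumption matrix is invertible, and the value function is not identically $-\infty$. Both hold in their weighted-graph model, and two-node examples show that the statement is false if either is omitted. The proof inserts a supporting affine function into the dynamic programming principle. It uses no optimal control, no compactness argument and no viscosity theory. When the consumption matrix is moreover diagonal, an independent argument shows that the gradient is locally Lipschitz.
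\end{abstract}

\maketitle

\noindent\emph{Key words}: State constraints; Concave value function; Classical solutions of HJB equations; Positive linear systems; Growth on networks.

\smallskip
\noindent\emph{AMS 2020}: 49L20, 49N60, 91B62, 93C15.

\tableofcontents

\section{Introduction}

\subsection{Motivation}
Dynamic programming expresses optimal consumption through the gradient of the value function $V$, so one wants to know that this gradient exists. For concave problems there are two classical methods. The envelope method of Benveniste and Scheinkman \cite{BS}, extended by Rinc\'on-Zapatero and Santos \cite{RS}, starts from an optimal path. The method of Cannarsa and Soner \cite{CS} (see also \cite{BCD}) starts from the Hamilton--Jacobi--Bellman (HJB) equation and excludes kinks by strict convexity of the Hamiltonian. Growth models require care with either method, because controls and utilities are unbounded and the state is constrained. For a single capital good, see Hosoya \cite{H1,H2}.

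Calvia et al.\ \cite{CGLPXY} consider $n$ capital stocks located at the nodes of a network. Their main result, \cite[Theorem~4.7]{CGLPXY}, is that $V$ is a $\dC^1$ solution of the HJB equation in the open positive orthant. Their proof has four stages. Optimal controls are obtained by reference to Freni, Gozzi and Salvadori \cite{FGS}. An optimal control is perturbed to locate the supergradients of $V$. Then $V$ is shown to be a bilateral viscosity solution, by reference to Freni, Gozzi and Pignotti \cite[Proposition~4.10]{FGP}. Finally, the Cannarsa--Soner argument is applied. Our purpose is to replace the first three stages by two elementary inequalities.

\subsection{Main contributions}
Let $N$ be the matrix through which consumption depletes capital. Under the hypotheses of \cite{CGLPXY}, collected in Assumption~\ref{ass} below, we prove the following.
\begin{enumerate}[label=(\roman*)]
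\item If $V\not\equiv-\infty$, then the HJB equation holds in the open orthant at every supergradient of $V$. If also $N$ is invertible, then $V$ is $\dC^1$ there and is a classical solution (Theorem~\ref{th:main}). Every utility exponent $\gamma>0$ is allowed, and the network need not be symmetric or connected.
\item If $V\not\equiv-\infty$ and $N$ is diagonal, then $V$ becomes convex after an explicit change of coordinates. Consequently its gradient is locally Lipschitz in the open orthant (Theorem~\ref{th:diag}).
\item As printed, \cite[Theorem~4.7]{CGLPXY} is false: $V$ can have a kink if $N$ is singular, and it can be identically $-\infty$ if $\gamma>1$ (Examples~\ref{ex:kink} and~\ref{ex:infty}).
\end{enumerate}
The two conditions in (i) lose nothing relative to the original argument. That argument needs $V$ to be finite, and it needs the Hamiltonian to be strictly convex, which happens exactly when $N$ is invertible. Both conditions hold in the weighted-graph model of \cite[Section~5]{CGLPXY}.

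The simplification comes from the linearity of the state equation. Once $V$ is replaced by a supporting affine function in the dynamic programming principle, and the state constraint is dropped, the maximization over all controls can be carried out pointwise in time. We therefore need neither an optimal control nor estimates on nearly optimal ones. We also need no preliminary proof that supergradients are strictly positive.

Several ideas are borrowed. The use of trajectories that end at the given point comes from the theory of bilateral solutions \cite{BCD,FGP}. The concluding strict convexity step is that of \cite{CS,CGLPXY}; a directional version appears in Federico, Goldys and Gozzi \cite{FGG}. Transporting a price vector by the adjoint equation is the usual weak duality bound of convex control, and subgradient forms of the HJB equation are familiar in that theory; see Rockafellar and Wolenski \cite{RW} and Goebel \cite{G}. None of these results is invoked in the proofs.

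The paper is arranged as follows. Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:basic} treats concavity and finiteness of $V$. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:compl} contains (ii) and (iii) and is not needed for that proof.

\subsection{Notation}
We write $\R^n_+=[0,+\infty)^n$, $\R^n_{++}=(0,+\infty)^n$ and $\one=(1,\dots,1)$, and denote the coordinate vectors by $e_1,\dots,e_n$. Inequalities between vectors or matrices are entrywise. For a concave $v\colon\R^n_+\to[-\infty,+\infty)$ that is finite on $\R^n_{++}$, and for $k\in\R^n_{++}$, set
\[
\dD^+v(k)=\{q\in\R^n: v(x)\le v(k)+\ip{q}{x-k}\text{ for all }x\in\R^n_+\}.
\]
We use two textbook facts \cite[Theorems~23.4 and~25.1, Corollary~25.5.1]{R}. This set is non-empty and convex. If it is a singleton for every $k\in\R^n_{++}$, then $v\in\dC^1(\R^n_{++})$.

\section{The optimal control problem}\label{sec:problem}
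In this section we recall the setting of \cite{CGLPXY}. The data are $n\times n$ matrices $L$ (capital mobility), $A$ (productivity, diagonal with positive diagonal entries) and $N$, and positive numbers $\rho,\gamma,p_1,\dots,p_n$. Put $M=L+A$. Given $k\in\R^n_+$ and a locally integrable consumption plan $C\colon[0,+\infty)\to\R^n_+$, capital solves $K'=MK-NC$ with $K(0)=k$, that is,
\begin{equation}\label{eq:state}
K^{k,C}(t)=\de^{tM}k-\int_0^t\de^{(t-s)M}NC(s)\dd s .
\end{equation}
The plan is \emph{admissible}, written $C\in\cA(k)$, if $K^{k,C}(t)\ge0$ for all $t\ge0$. Let $u(c)=c^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $u(c)=\log c$ for $\gamma=1$, with $u(0)=-\infty$ when $\gamma\ge1$. Define
\[
U(c)=\sum_{i=1}^np_iu(c_i),\qquad J(C)=\int_0^{+\infty}\de^{-\rho t}U(C(t))\dd t,\qquad V(k)=\sup_{C\in\cA(k)}J(C).
\]
Our standing hypotheses are \cite[Assumptions~2.1 and~3.1]{CGLPXY}.

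\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}[label=(\roman*)]
\item The off-diagonal entries of $L$ are non-negative. Equivalently, $\de^{tM}\ge0$ for all $t\ge0$.
\item $N\ge0$, and no column of $N$ vanishes.
\item $M^Tb=\lambda b$ for some $b\in\R^n_{++}$ and $\lambda>0$, and $\rho>\lambda(1-\gamma)$.
\end{enumerate}
\end{assumption}

The HJB equation of the problem is
\begin{equation}\label{eq:HJB}
\rho v(k)=\ip{Mk}{\dD v(k)}+H(\dD v(k)),\qquad H(q)=\sup_{c\in\R^n_+}\{U(c)-\ip{Nc}{q}\}.
\end{equation}
The supremum is unchanged if it is restricted to $c\in\R^n_{++}$. For $q\in\R^n_+$, maximizing in each $c_i$ gives
\begin{equation}\label{eq:H}
H(q)=\sum_{i=1}^np_i\,h\Bigl(\frac{[N^Tq]_i}{p_i}\Bigr),\qquad
h(y)=\begin{cases}\frac{\gamma}{1-\gamma}\,y^{1-1/\gamma},&\gamma\ne1,\\ -1-\log y,&\gamma=1.\end{cases}
\end{equation}
Here $h(0)=h(0+)$ equals $+\infty$ if $\gamma\le1$ and $0$ if $\gamma>1$. Thus $H\colon\R^n_+\to(-\infty,+\infty]$ is continuous. Since $h'(y)=-y^{-1/\gamma}$, the function $h$ is strictly convex on the interval where it is finite.

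\section{Basic properties of the value function}\label{sec:basic}
In this section we check that $V$ is concave and monotone, and we discuss when it is finite.

\begin{proposition}\label{prop:basic}\mbox{}
\begin{enumerate}[label=(\roman*)]
\item $J$ is well defined on admissible plans, and $V\colon\R^n_+\to[-\infty,+\infty)$ is concave and non-decreasing in each variable.
\item Either $V\equiv-\infty$, or $V$ is finite on $\R^n_{++}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $C\in\cA(k)$. Pairing \eqref{eq:state} with $b$ yields the budget inequality
\begin{equation}\label{eq:budget}
\int_0^{+\infty}\de^{-\lambda t}\ip{NC(t)}{b}\dd t\le\ip{k}{b}.
\end{equation}
By the definition of $H$,
\[
\de^{-\rho t}U(C(t))\le\de^{-\lambda t}\ip{NC(t)}{b}+\de^{-\rho t}H(\de^{(\rho-\lambda)t}b).
\]
We have $N^Tb\in\R^n_{++}$, so $H(b)$ is finite. By \eqref{eq:H}, the last term is $H(b)\de^{-(\rho-\lambda(1-\gamma))t/\gamma}$ if $\gamma\ne1$, and is $\de^{-\rho t}$ times an affine function of $t$ if $\gamma=1$. It is integrable in both cases. Hence $J(C)$ is well defined and bounded above uniformly in $C\in\cA(k)$.

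Concavity of $V$ follows because $U$ is concave and \eqref{eq:state} is linear in $(k,C)$. Monotonicity follows because $\cA(x)\subseteq\cA(k)$ when $x\le k$.

(ii) Suppose that $C\in\cA(x)$ and $J(C)>-\infty$. Given $k\in\R^n_{++}$, choose $\varepsilon>0$ with $\varepsilon x\le k$. Then $\varepsilon C\in\cA(k)$ and $J(\varepsilon C)>-\infty$.
\end{proof}

\begin{remark}\label{rem:finite}
The second alternative holds if $\gamma\le1$, and also if $Mr\in\R^n_{++}$ for some $r\in\R^n_+$. Indeed, for $r,c\in\R^n_+$ and $a\in\R$,
\begin{equation}\label{eq:plan}
(M+aI)r\ge Nc\quad\Longrightarrow\quad C(t)=\de^{-at}c\ \text{ belongs to }\cA(r),
\end{equation}
since $Z(t)=K^{r,C}(t)-\de^{-at}r$ satisfies $Z'\ge MZ$ and $Z(0)=0$, so that $Z\ge0$. Take $c=\one$. In the first case take $r=\one$ and $a$ large; in the second take $a=0$ and rescale $r$. Either way $J(C)>-\infty$. The second case covers $L\one=0$ (take $r=\one$), hence every weighted graph as in \cite[Section~5]{CGLPXY}. It also covers every irreducible $L$ (take the Perron eigenvector of $M$).
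\end{remark}

\section{Dynamic programming and regularity}\label{sec:main}
In this section we prove the main theorem. The only tool is the dynamic programming principle, in a form that does not require the supremum to be attained.

\begin{lemma}\label{lem:DPP}
For $x\in\R^n_+$ and $t>0$,
\begin{equation}\label{eq:DPP}
V(x)=\sup_C\Bigl\{\int_0^t\de^{-\rho s}U(C(s))\dd s+\de^{-\rho t}V(K^{x,C}(t))\Bigr\},
\end{equation}
where $C$ ranges over the integrable maps $[0,t]\to\R^n_+$ with $K^{x,C}\ge0$ on $[0,t]$.
\end{lemma}

\begin{proof}
A plan in $\cA(x)$ is precisely such a $C$ followed by an arbitrary $\widetilde C\in\cA(K^{x,C}(t))$. Its payoff is the integral in \eqref{eq:DPP} plus $\de^{-\rho t}J(\widetilde C)$, and neither term is $+\infty$. Take the supremum first over $\widetilde C$ and then over $C$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold and let $V\not\equiv-\infty$. Then, for each $k\in\R^n_{++}$,
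\begin{equation}\label{eq:identity}
\rho V(k)=\ip{Mk}{q}+H(q)\qquad\text{for all }q\in\dD^+V(k),
\end{equation}
and $N^Tq$ is the same for all $q\in\dD^+V(k)$. If $N$ is invertible, then $V\in\dC^1(\R^n_{++})$ and $V$ is a classical solution of \eqref{eq:HJB} in $\R^n_{++}$.
\end{theorem}

\begin{proof}
Fix $k\in\R^n_{++}$ and $q\in\dD^+V(k)$, and set $\varphi(x)=V(k)+\ip{q}{x-k}$. Then $V\le\varphi$ on $\R^n_+$. Moreover $q\ge0$, because $V$ is non-decreasing.

\smallskip
\emph{Step 1: paths arriving at $k$.} Let $c\in\R^n_{++}$, and let $X$ solve $X'=MX-Nc$ with $X(0)=k$. For small $t>0$ we have $X\ge0$ on $[-t,0]$. Applying \eqref{eq:DPP} at $X(-t)$ gives
\begin{equation}\label{eq:arrive}
\varphi(X(-t))\ge V(X(-t))\ge U(c)\int_0^t\de^{-\rho s}\dd s+\de^{-\rho t}V(k).
\end{equation}
The outer terms agree at $t=0$. Comparing their derivatives there, we get $-\ip{Mk-Nc}{q}\ge U(c)-\rho V(k)$. The supremum over $c$ yields
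\[
\rho V(k)\ge\ip{Mk}{q}+H(q).
\]
In particular, $H(q)$ is finite.

\smallskip
\emph{Step 2: paths leaving $k$.} Put $Q(s)=\de^{s(M^T-\rho I)}q$, which lies in $\R^n_+$ for $s\ge0$. By \eqref{eq:state}, every plan $C$ satisfies
\[
\de^{-\rho t}\varphi(K^{k,C}(t))=\de^{-\rho t}\varphi(\de^{tM}k)-\int_0^t\de^{-\rho s}\ip{NC(s)}{Q(t-s)}\dd s .
\]
Apply \eqref{eq:DPP} at $k$, bound $V$ by $\varphi$ on the right, and use the definition of $H$ under the integral:
\begin{equation}\label{eq:leave}
V(k)\le\de^{-\rho t}\varphi(\de^{tM}k)+\int_0^t\de^{-\rho s}H(Q(t-s))\dd s .
\end{equation}
Again the two sides agree at $t=0$, and $H(Q(s))\to H(q)$ as $s\downarrow0$. Subtracting $V(k)$, dividing by $t$ and letting $t\downarrow0$, we obtain
\[
0\le-\rho V(k)+\ip{Mk}{q}+H(q).
\]
This proves \eqref{eq:identity}.

\smallskip
\emph{Step 3: conclusion.} By \eqref{eq:identity}, $H$ is finite and affine on the convex set $\dD^+V(k)\subseteq\R^n_+$. By \eqref{eq:H} and the strict convexity of $h$, each $[N^Tq]_i$ is therefore constant on this set. If $N$ is invertible, $\dD^+V(k)$ is a singleton for every $k\in\R^n_{++}$. Hence $V\in\dC^1(\R^n_{++})$, and \eqref{eq:identity} is \eqref{eq:HJB}.
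\end{proof}

\begin{remark}
The usual obstacle in passing from \eqref{eq:DPP} to \eqref{eq:HJB} is that the $o(t)$ error need not be uniform over unbounded controls; see \cite[Section~3]{H2}. It does not arise here, since the control has disappeared from \eqref{eq:leave} before $t$ tends to $0$.
\end{remark}

\begin{remark}\label{rem:positive}
Although the proof does not need it, the vectors $q$ in \eqref{eq:identity} satisfy $N^Tq\in\R^n_{++}$. Thus the supremum defining $H(q)$ is attained, at $c_i=(p_i/[N^Tq]_i)^{1/\gamma}$. To see this, note that $E(t)=\de^{-at}e_i$ belongs to $\cA(Ne_i)$ for large $a$, by \eqref{eq:plan}. By \eqref{eq:budget}, there is a constant $B$ such that every $C\in\cA(k)$ has $C_i\le B$ on a subset of $[0,1]$ of measure at least $1/2$. Hence $J(C+E)\ge J(C)+\delta$ with $\delta>0$ independent of $C$, and $[N^Tq]_i\ge V(k+Ne_i)-V(k)\ge\delta$.
\end{remark}

\section{Complements on the network model}\label{sec:compl}
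In this section we sharpen the conclusion of Theorem~\ref{th:main} for diagonal $N$, and then show that its two conditions cannot be omitted.

\subsection{The diagonal case}
Both choices of $N$ proposed in \cite[Remark~2.2]{CGLPXY} are diagonal. For such $N$ we can combine two familiar devices: measuring consumption as a fraction of current capital, and changing variables as in geometric programming. The argument does not use Section~\ref{sec:main}.

\begin{theorem}\label{th:diag}
Let Assumption~\ref{ass} hold, let $N$ be diagonal, and let $V\not\equiv-\infty$. Then, on $\R^n_{++}$, $V(x)$ is a convex function of $(u(x_1),\dots,u(x_n))$. Moreover, $V$ is differentiable there, $\dD V$ is locally Lipschitz, and
\begin{equation}\label{eq:sandwich}
\sum_{i=1}^nk_i^\gamma[\dD V(k)]_i\bigl(u(x_i)-u(k_i)\bigr)\le V(x)-V(k)\le\ip{\dD V(k)}{x-k},\qquad x,k\in\R^n_{++}.
\end{equation}
\end{theorem}

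\begin{proof}
Let $\Theta(t)\ge0$ be a locally integrable diagonal matrix function, and let $\Phi_\Theta$ solve $\Phi'=(M-N\Theta)\Phi$, $\Phi(0)=I$. Since $N\Theta$ is diagonal, $M-N\Theta(t)+a(t)I\ge0$ for some locally integrable scalar function $a$. Picard iteration for $\de^{\int_0^ta}\Phi_\Theta(t)$ then shows that $\Phi_\Theta\ge0$. So, for every $x\in\R^n_{++}$, the plan $\Theta\Phi_\Theta x$, whose trajectory is $\Phi_\Theta x$, belongs to $\cA(x)$.

Conversely, let $C\in\cA(x)$ and $0<\sigma<1$. The trajectory $K(t)=\sigma K^{x,C}(t)+(1-\sigma)\de^{tM}x$ of $\sigma C$ is continuous and lies in $\R^n_{++}$. Thus $\sigma C$ has the above form, with $\Theta=\operatorname{diag}(\sigma C_i/K_i)$. As $J(\sigma C)\to J(C)$ for $\sigma\uparrow1$, we obtain
\begin{equation}\label{eq:rates}
V(x)=\sup_\Theta\int_0^{+\infty}\de^{-\rho t}U\bigl(\Theta(t)\Phi_\Theta(t)x\bigr)\dd t,\qquad x\in\R^n_{++}.
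\end{equation}

Let $w\in\R^n_+\setminus\{0\}$. In the variables $y_i=u(x_i)$, and with $\beta=1/(1-\gamma)$, the function $u(\ip{w}{x})$ equals
\[
\log\sum_iw_i\de^{y_i}\quad(\gamma=1),\qquad
\operatorname{sgn}(1-\gamma)\Bigl(\sum_iw_i|y_i|^\beta\Bigr)^{1/\beta}\quad(\gamma\ne1).
\]
It is convex in $y$, by H\"older's inequality if $\gamma=1$, by Minkowski's inequality if $\beta>1$, and by the reverse Minkowski inequality if $\beta<0$. For $w=0$ it is constant, possibly $-\infty$. The convexity inequality passes through the sum, the integral and the supremum in \eqref{eq:rates}. This proves the first claim.

Let $\xi$ be a subgradient of this finite convex function at $(u(k_1),\dots,u(k_n))$, and let $q\in\dD^+V(k)$. Then
\[
\sum_i\xi_i\bigl(u(x_i)-u(k_i)\bigr)\le V(x)-V(k)\le\ip{q}{x-k}.
\]
The outer terms are smooth and agree at $x=k$, so $\xi_i=k_i^\gamma q_i$. Hence $q$ is unique, $V\in\dC^1(\R^n_{++})$, and \eqref{eq:sandwich} holds.

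Finally, set $R(x,k)=V(x)-V(k)-\ip{\dD V(k)}{x-k}$. By \eqref{eq:sandwich} and Taylor's formula for $u$, we have $R(x,k)=O(\|x-k\|^2)$ uniformly on compact subsets of $\R^n_{++}$. The identity
\[
\ip{\dD V(x)-\dD V(k)}{z}=R(x+z,k)-R(x+z,x)-R(x,k),
\]
used for $x$ near $k$ and all $z$ with $\|z\|=\|x-k\|$, gives the local Lipschitz bound.
\end{proof}

\subsection{Two-node counterexamples}
In both examples $n=2$, $A=I$ and $\rho=p_1=p_2=1$. Assumption~\ref{ass} holds with $b=\one$ and $\lambda=1$.

\begin{example}[Singular $N$]\label{ex:kink}
Let $L=0$ and $N=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, with any $\gamma>0$. By \eqref{eq:state}, a plan is admissible exactly when
\[
\int_0^{+\infty}\de^{-t}\bigl(C_1(t)+C_2(t)\bigr)\dd t\le\min\{k_1,k_2\}.
\]
By Jensen's inequality, the constant plan $C_1=C_2=\frac12\min\{k_1,k_2\}$ is optimal. Therefore
\[
V(k)=2u\bigl(\tfrac12\min\{k_1,k_2\}\bigr),
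\]
which is finite on $\R^2_{++}$ and is not differentiable where $k_1=k_2$.
\end{example}

\begin{example}[Infinite value]\label{ex:infty}
Let $L=\left(\begin{smallmatrix}-2&0\\2&0\end{smallmatrix}\right)$, $N=I$ and $\gamma=2$. Then $K_1'=-K_1-C_1$, so every admissible plan satisfies $\int_0^{+\infty}\de^tC_1(t)\dd t\le k_1$. Since $\de^{-t}/C_1+\de^tC_1\ge2$,
\[
J(C)\le-\int_0^{+\infty}\frac{\de^{-t}}{C_1(t)}\dd t\le\int_0^{+\infty}\bigl(\de^tC_1(t)-2\bigr)\dd t=-\infty .
\]
Thus $V\equiv-\infty$. The finiteness asserted in \cite[Proposition~3.3]{CGLPXY} therefore needs a further condition, such as those in Remark~\ref{rem:finite}.
\end{example}

\begin{remark}
Replace $N$ in Example~\ref{ex:kink} by the invertible matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The same computation gives $V(k)=2u(k_1/2)$ for $k_2>k_1/2$, so one partial derivative vanishes there. The inclusion $\dD^+V(k)\subseteq\R^n_{++}$ in \cite[Proposition~3.5(iii)]{CGLPXY} must thus be replaced by that of Remark~\ref{rem:positive}. For the same reason, $H$ has to be understood as the supremum that defines it, here and in \cite[(4.6)]{CGLPXY}, which can be finite outside $\R^n_{++}$.
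\end{remark}

\begin{thebibliography}{99}

\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BS} L.~M.~Benveniste and J.~A.~Scheinkman, On the differentiability of the value function in dynamic models of economics, \emph{Econometrica} 47 (1979), 727--732.

\bibitem{CGLPXY} A.~Calvia, F.~Gozzi, M.~Leocata, G.~I.~Papayiannis, A.~Xepapadeas and A.~N.~Yannacopoulos, An optimal control problem with state constraints in a spatio-temporal economic growth model on networks, arXiv:2304.11568. Numbered references are to the arXiv text.

\bibitem{CS} P.~Cannarsa and H.~M.~Soner, On the singularities of the viscosity solutions to Hamilton--Jacobi--Bellman equations, \emph{Indiana Univ. Math. J.} 36 (1987), 501--524.

\bibitem{FGG} S.~Federico, B.~Goldys and F.~Gozzi, HJB equations for the optimal control of differential equations with delays and state constraints, I: regularity and applications, arXiv:0905.1825.

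\bibitem{FGP} G.~Freni, F.~Gozzi and C.~Pignotti, Optimal strategies in linear multisector models: value function and optimality conditions, \emph{J. Math. Econom.} 44 (2008), 55--86.

\bibitem{FGS} G.~Freni, F.~Gozzi and N.~Salvadori, Existence of optimal strategies in linear multisector models, \emph{Econom. Theory} 29 (2006), 25--48.

\bibitem{G} R.~Goebel, Duality and uniqueness of convex solutions to stationary Hamilton--Jacobi equations, \emph{Trans. Amer. Math. Soc.} 357 (2005), 2187--2203.

\bibitem{H1} Y.~Hosoya, On the basis of the Hamilton--Jacobi--Bellman equation in economic dynamics, arXiv:2102.07431.

\bibitem{H2} Y.~Hosoya, On the fragility of the basis on the Hamilton--Jacobi--Bellman equation in economic dynamics, arXiv:2203.10595.

\bibitem{RS} J.~P.~Rinc\'on-Zapatero and M.~S.~Santos, Differentiability of the value function in continuous-time economic models, \emph{J. Math. Anal. Appl.} 394 (2012), 305--323.

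\bibitem{R} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RW} R.~T.~Rockafellar and P.~R.~Wolenski, Convexity in Hamilton--Jacobi theory I: dynamics and duality, \emph{SIAM J. Control Optim.} 39 (2000), 1323--1350.

\end{thebibliography}
\end{document}
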